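# ON FIXED LINEAR SOLVERS AND MULTILEVEL SPLITTING FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a positive definite quadratic energy plus a sum of arbitrary convex functions of single nodal values. The quadratic part is assumed to be spectrally equivalent to a symmetric, diagonally dominant M-matrix. This covers linear finite elements for second order elliptic problems on quasi-uniform meshes in any dimension. We show that such problems can be solved by exact scalar minimizations and polylogarithmically many linear solves with scalar shifts of that one matrix. The matrices depend neither on the nonlinearity nor on the iterate. For mesh size $2^{-j}$, one cycle takes $\mathcal O(j^2)$ solves and reduces the energy error of any iterate of finite energy by the factor $1-c/j$, with $c$ independent of the nonlinearity. If the stiffness matrix is itself such an M-matrix, and the nonlinearity is the same at all nodes and minimal at zero, a variant reaches accuracy $\varepsilon$ with $\mathcal O(\log^4(1/\varepsilon))$ solves. This count depends on the mesh only through a priori bounds for the linear problem.

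*Mathematics Subject Classification.* 65N55, 65K15, 90C25.

*Key words and phrases.* variational inequalities, multilevel methods, operator splitting, Dirichlet forms.

## 1. Introduction

Consider a simplicial partition $\mathcal T_j$, with mesh size of order $2^{-j}$, of a bounded polyhedral domain $\Omega\subset\mathbb R^d$. Let $\mathcal N$ be the set of its $n$ interior nodes, and let $\mathcal S\subset H^1_0(\Omega)$ be the space of linear finite elements. Obstacle problems and implicit time steps for the Stefan and porous medium equations all lead to

$$u\in\mathcal S:\qquad \mathcal E(u)\le \mathcal E(v)\qquad\forall v\in\mathcal S, \tag{1.1}$$

with an energy of the form

$$\mathcal E(v)=\tfrac12a(v,v)-\ell(v)+\sum_{p\in\mathcal N}\Phi_p(v(p))\,h_p . \tag{1.2}$$

Here $a(\cdot,\cdot)$ is symmetric and positive definite, $\ell$ is linear, and $h_p>0$ is the integral of the nodal basis function at $p$. The functions $\Phi_p:\mathbb R\to\mathbb R\cup\{+\infty\}$ are convex, proper and lower semicontinuous, so (1.1) has exactly one solution. We write

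$$\|v\|=a(v,v)^{1/2},\qquad (v,w)_0=\sum_{p\in\mathcal N}v(p)w(p)h_p,\qquad \|v\|_0=(v,v)_0^{1/2}.$$

For piecewise smooth nonlinearities, Kornhuber [9] combined Gauß–Seidel relaxation with multigrid for a constrained Newton linearization. For $d=2$, under a non-degeneracy condition and a technical condition on the corrections, he proved the asymptotic rate $1-c\gamma_j^{-1}(j+1)^{-4}$. The factor $\gamma_j$ grows with the second derivative of the nonlinearity at the solution. In his experiments, however, the nonsmooth problem was hardly more expensive than a linear one. This raises the question whether a fast solver for the linear problem is all that is needed to solve (1.1) quickly.

Most fast methods modify the linear problem as they proceed. Truncated multigrid and active set methods [7, 9] insert Dirichlet nodes and unbounded potentials that depend on the iterate. The number of primal-dual active set steps can double with each refinement [13]. For standard monotone multigrid and constraint decomposition, the global bounds [1, 17] are polylogarithmic in two dimensions but deteriorate algebraically in three, and Park [14] has proved sharp mesh-dependent estimates. For obstacle problems with symmetric M-matrices, Vladu [18] showed that about $n^{1/3}$ interior point steps suffice, each with a new matrix. Chen, Peng and Wang [4] reach nearly linear time for obstacle problems with graph Laplacians. Their randomized algorithm works directly on the graph, by sparsification and elimination.

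Splitting methods in the sense of Lions and Mercier [10] leave the linear problem alone. They alternate between scalar problems at the nodes and *shifted problems*

$$w\in\mathcal S:\qquad a(w,v)+\sigma(w,v)_0=(r,v)_0\qquad\forall v\in\mathcal S \tag{1.3}$$

with a number $\sigma>0$. Fast transforms, linear multigrid or precomputed factorizations can then be used as they are. The price is a bound of order $\sqrt\kappa\sim2^j$ steps per digit, where $\kappa$ is the condition number [5]. For general pairs of convex functions accessed through their proximal maps, this order cannot be improved [19]. Geometric sequences of shifts reduce it to $\log\kappa$ for commuting linear operators [2], but that argument does not apply to (1.1).

In this paper we show that polylogarithmically many shifted problems suffice for arbitrary $\Phi_p$. The structural assumption is that $a(\cdot,\cdot)$ is spectrally equivalent to a form $b(\cdot,\cdot)$ whose matrix is a diagonally dominant M-matrix. The shifted problems are posed for $b(\cdot,\cdot)$ and may be solved inexactly, using any symmetric preconditioner for (1.3). For second order elliptic problems on shape regular, quasi-uniform meshes in any dimension, the energy error is reduced by a factor $\varepsilon$ with

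$$\mathcal O\big(j^3\log(1/\varepsilon)\big)\ \text{ linear solves with }\ j+\mathcal O(1)\ \text{ fixed matrices.} \tag{1.4}$$

This holds for every initial iterate of finite energy, and the constants do not depend on the $\Phi_p$ or on $\ell$. No smoothness or non-degeneracy is needed. The underlying Theorem 4.3 is algebraic and uses no mesh hierarchy. If $b=a$ and all $\Phi_p$ equal one function that is minimal at zero, Theorem 6.1 replaces $j$ by $\log(1/\varepsilon)$, given a priori bounds for the linear problem. To our knowledge, these are the first polylogarithmic bounds for (1.1) obtained from nodal operations, global sums and fixed linear operators.

The method is a V-cycle in which the shifts take the place of the grids. On the way down, we restrict a convex function at each node, sampled at dyadic arguments. On the way up, we prolongate a probability distribution on the samples. Both transfers are linear solves. Nodal proximal maps do the work that truncation and local damping do in [9].

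Several ingredients have predecessors. Infimal convolution of nodal functions and their compression on geometric grids occur in [4], which is the closest earlier work. For linear problems the cycle resembles the BPX preconditioner [3], and chains of Markov operators at geometric time scales are used in [15]. Replacing nodal values by distributions is familiar from functional lifting [16]. Lemma 4.1 is an estimate for a barycentric transport cost in the sense of [6], combined with Maz'ya's dyadic truncation [11]. Finally, a graph Laplacian can be approximately recovered from polylogarithmically many products with it, at a cost of about $n^2$ further operations [8]. Our method recovers no matrix and needs $\mathcal O(n)$ further operations per solve.

Throughout, we assume exact arithmetic and exact solution of the scalar problems. The constants are not optimized, and no numerical experiments are reported.

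## 2. Inexact Shifted Solves

In Sections 2–4, $\mathcal S=\mathbb R^{\mathcal N}$ and the weights $h_p>0$ are arbitrary. We call $b(\cdot,\cdot)$ a *Dirichlet form* if

$$b(v,w)=\sum_{\{p,p'\}}\omega_{pp'}\big(v(p)-v(p')\big)\big(w(p)-w(p')\big)+\sum_p\omega_pv(p)w(p) \tag{2.1}$$

with $\omega_{pp'},\omega_p\ge0$. Equivalently, its matrix is symmetric with nonpositive off-diagonal entries and nonnegative row sums. We assume that a Dirichlet form and numbers $\lambda,\Lambda>0$ are given such that

$$\lambda\|v\|_0^2\le a(v,v)\le b(v,v)\le K\,a(v,v),\qquad b(v,v)\le\Lambda\|v\|_0^2\qquad\forall v\in\mathcal S \tag{2.2}$$

holds with some $K\ge1$. Enlarging $\Lambda$ if necessary, let $\kappa=\Lambda/\lambda\ge2$. We set

$$m=\sum_ph_p,\qquad N=\frac m{\min_ph_p},\qquad J=\lceil\log_4\kappa\rceil,\qquad \sigma_k=4^k\lambda .$$

Then $\sigma_{J-1}<\Lambda\le\sigma_J<4\Lambda$. Define $B$ by $(Bv,w)_0=b(v,w)$, and let

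$$R_k^*=\sigma_k(B+\sigma_k)^{-1},\qquad k=0,\dots,J-1 .$$

An application of $R_k^*$ is one shifted solve. Self-adjointness and operator norms always refer to $(\cdot,\cdot)_0$, and matrix entries are defined by $(Rv)(p)=\sum_{p'}R(p,p')v(p')$.

Linear operators $R_0,\dots,R_{J-1}$ are called *admissible* if they are self-adjoint and

$$R_k(p,p')\ge0,\qquad R_k\mathbf 1\le\mathbf 1,\qquad \|R_k-R_k^*\|_0\le\frac1{10\kappa}. \tag{2.3}$$

The first two conditions and self-adjointness imply $\|R_k\|_0\le1$. The exact operators $R_k^*$ are admissible, because $B+\sigma_k$ is a nonsingular M-matrix and $(B+\sigma_k)\mathbf 1\ge\sigma_k\mathbf 1$. An iterative solver need not preserve positivity, but a rank one correction repairs this.

**Proposition 2.1.** *Let $C_k$ be self-adjoint, with the spectrum of $C_k(B+\sigma_k)$ contained in $[1/K_0,1]$. Then there is an admissible $R_k$ whose application takes $\lceil K_0\ln(40\kappa N)\rceil$ steps of Richardson's iteration with preconditioner $C_k$, and $\mathcal O(n)$ further operations.*

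*Proof.* Starting from zero, $s$ steps for $(B+\sigma_k)w=\sigma_kr$ give $w=\tilde Rr$, where

$$\tilde R=\big(I-(I-C_k(B+\sigma_k))^s\big)R_k^* .$$

This operator is self-adjoint, and $0\le R_k^*-\tilde R\le(1-1/K_0)^sR_k^*$ as quadratic forms. Put $\eta=1/(40\kappa)$. For the stated number of steps, $\|\tilde R-R_k^*\|_0\le\eta/N$.

Let $Pv=m^{-1}(v,\mathbf 1)_0\mathbf 1$. Then

$$|(\tilde R-R_k^*)(p,p')|\le\frac\eta N\Big(\frac{h_{p'}}{h_p}\Big)^{1/2}\le\eta\,\frac{h_{p'}}m=\eta P(p,p').$$

Hence the entries of $\tilde R+\eta P$ lie between those of $R_k^*$ and those of $R_k^*+2\eta P$. The operator $R_k=(\tilde R+\eta P)/(1+2\eta)$ therefore satisfies the first two conditions in (2.3). Moreover, $\|R_k-R_k^*\|_0\le\eta/N+3\eta\le4\eta$. □

We shall need an approximation property and a stability property.

**Lemma 2.2.** *Let the $R_k$ be admissible. Then*

$$\sigma_k(w-R_kw,w)_0\le\tfrac{11}{10}\,b(w,w)\qquad\forall w\in\mathcal S,\quad k=0,\dots,J-1. \tag{2.4}$$

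*If $d_0,\dots,d_J\in\mathcal S$, $v_0=d_0$ and $v_k=R_{k-1}v_{k-1}+d_k$ for $k=1,\dots,J$, then*

$$b(v_J,v_J)\le2\sum_{k=0}^J\sigma_k\|d_k\|_0^2 . \tag{2.5}$$

*Proof.* We have $\sigma_k(I-R_k^*)=BR_k^*\le B$. Replacing $R_k^*$ by $R_k$ adds at most $\sigma_k\|w\|_0^2/(10\kappa)\le\lambda\|w\|_0^2/10$. This proves (2.4).

For (2.5), first let $R_k=R_k^*$ and expand in eigenvectors of $B$. For an eigenvalue $\zeta$, put $x_k=\zeta/\sigma_k$, so that $x_J\le1$. If $k<J$, the corresponding component of $d_k$ enters $v_J$ with a factor between $0$ and $(1+x_k)^{-1}$. By the Cauchy–Schwarz inequality, (2.5) holds with $2$ replaced by any upper bound for

$$x_J+\sum_{k<J}\frac{x_k}{(1+x_k)^2}\le x_J+\frac43\sum_{k<J}\Big(\frac1{1+x_{k+1}}-\frac1{1+x_k}\Big)\le x_J+\frac4{3(1+x_J)}\le\frac53 .$$

For general admissible operators, each product $R_{J-1}\cdots R_k$ differs in norm from the exact one by at most $J/(10\kappa)$. This is at most $1/(10\sqrt\kappa)$, because $J\le2^{J-1}\le\sqrt\kappa$. In the norm $b(\cdot,\cdot)^{1/2}$, the vector $v_J$ therefore changes by at most

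$$\frac{\sqrt\lambda}{10}\sum_k\|d_k\|_0\le\frac1{10}\Big(\frac43\sum_k\sigma_k\|d_k\|_0^2\Big)^{1/2}.$$

Since $\sqrt{5/3}+\frac1{10}\sqrt{4/3}<\sqrt2$, the assertion follows. □

## 3. A Monotone Cycle over the Shifts

Fix admissible operators $R_k$ and an iterate $u^\nu$ with $\mathcal E(u^\nu)<\infty$. Define $g\in\mathcal S$ by $(g,v)_0=a(u^\nu,v)-\ell(v)$, and put

$$\psi_J(p,z)=\Phi_p(u^\nu(p)+z)-\Phi_p(u^\nu(p))+g(p)z . \tag{3.1}$$

Then

$$\mathcal E(u^\nu+v)-\mathcal E(u^\nu)=\tfrac12\|v\|^2+\Psi(v),\qquad \Psi(v)=\sum_p\psi_J(p,v(p))h_p . \tag{3.2}$$

For a number $t>0$ and an integer $L\ge0$, to be chosen later, we introduce the *sample set*

$$Y=\{0,\pm t,\pm2t,\pm4t,\dots,\pm2^Lt\}.$$

Let $\varphi_y$, $y\in Y$, be the piecewise linear hat functions of this grid on $[-2^Lt,2^Lt]$. The cycle has two parts.

**Restriction.** For $k=J,\dots,0$ and all $p\in\mathcal N$, $y\in Y$, solve the scalar problem

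$$\hat\psi_k(p,y)=\min_{z\in\mathbb R}\big\{\psi_k(p,z)+\sigma_k(z-y)^2\big\} \tag{3.3}$$

and store its minimizer $z_k(p,y)$. If $k\ge1$, compute

$$\psi_{k-1}(\cdot,y)=R_{k-1}\big(\hat\psi_k(\cdot,y)-\hat\psi_k(\cdot,0)\big),\qquad y\in Y. \tag{3.4}$$

Extend $\psi_{k-1}(p,\cdot)$ to $[-2^Lt,2^Lt]$ by linear interpolation, and by $+\infty$ outside this interval.

**Prolongation.** Let $\rho_0(p,0)=1$ and $\rho_0(p,y)=0$ for $y\ne0$. For $k=0,\dots,J-1$, compute

$$\begin{aligned}
\mu_k(p,y)&=\sum_{y'\in Y}\rho_k(p,y')\,\varphi_y(z_k(p,y')), &&y\in Y,\\
\rho_{k+1}(\cdot,y)&=R_k\mu_k(\cdot,y), &&y\in Y\setminus\{0\},\\
\rho_{k+1}(\cdot,0)&=\mathbf 1-\sum_{y\ne0}\rho_{k+1}(\cdot,y).
\end{aligned} \tag{3.5}$$

The next iterate is

$$u^{\nu+1}(p)=u^\nu(p)+\sum_{y\in Y}\rho_J(p,y)\,z_J(p,y). \tag{3.6}$$

These steps are well defined. If $\psi_k(p,\cdot)$ is convex, lower semicontinuous and vanishes at zero, then (3.3) defines a finite convex function of $y\in\mathbb R$. As $R_{k-1}$ has nonnegative entries, $\psi_{k-1}(p,\cdot)$ inherits the three properties. By (2.3) and induction, $\rho_k(p,\cdot)$ and $\mu_k(p,\cdot)$ are probability vectors on $Y$.

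One cycle applies the operators $R_k$ a total of

$$4J(L+1) \tag{3.7}$$

times. The $\Phi_p$ enter only through the $n(2L+3)$ scalar problems on level $J$. These have the same form as the local problems of nonlinear Gauß–Seidel relaxation. On the other levels, $\psi_k(p,\cdot)$ is piecewise linear and $z_k(p,\cdot)$ is nondecreasing, so one sweep through the breakpoints finds all minimizers. The remaining work thus consists of the residual $g$ and $\mathcal O(nJ(L+1))$ operations.

Since $\hat\psi_k(p,0)\le\psi_k(p,0)=0$, the numbers

$$G_k=-(\hat\psi_k(\cdot,0),\mathbf 1)_0,\qquad G=\sum_{k=0}^JG_k \tag{3.8}$$

are nonnegative. They bound the decrease of energy from below.

**Proposition 3.1.** *For every choice of $t$ and $L$,*

$$\mathcal E(u^{\nu+1})\le\mathcal E(u^\nu)-G. \tag{3.9}$$

*Proof.* For $k=0,\dots,J$, let

$$v_k=\sum_y\rho_k(\cdot,y)z_k(\cdot,y),\qquad d_k=\sum_y\rho_k(\cdot,y)\big(z_k(\cdot,y)-y\big),$$

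$$X_k=\sum_ph_p\sum_y\rho_k(p,y)\,\psi_k(p,z_k(p,y)).$$

The hat functions reproduce linear functions, so $\sum_yy\,\mu_k(\cdot,y)=v_k$ for $k<J$. Hence $v_0=d_0$ and $v_k=R_{k-1}v_{k-1}+d_k$.

From (3.3) and Jensen's inequality, we get

$$X_k+\sigma_k\|d_k\|_0^2\le\sum_y\big(\rho_k(\cdot,y),\hat\psi_k(\cdot,y)\big)_0 . \tag{3.10}$$

For $k=0$, the right-hand side equals $-G_0$. For $k\ge1$, we use that $\psi_{k-1}(p,\cdot)$ is piecewise linear, then (3.4), and then the self-adjointness of $R_{k-1}$. This gives

$$X_{k-1}=\sum_{y\ne0}\big(\mu_{k-1}(\cdot,y),\psi_{k-1}(\cdot,y)\big)_0=\sum_y\big(\rho_k(\cdot,y),\hat\psi_k(\cdot,y)-\hat\psi_k(\cdot,0)\big)_0 .$$

So the right-hand side of (3.10) equals $X_{k-1}-G_k$. Summation over $k$ yields

$$X_J+\sum_{k=0}^J\sigma_k\|d_k\|_0^2\le-G .$$

By convexity, $\Psi(v_J)\le X_J$. By (2.2) and (2.5), $\frac12\|v_J\|^2\le\sum_k\sigma_k\|d_k\|_0^2$. Since $u^{\nu+1}=u^\nu+v_J$, the assertion follows from (3.2). □

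In particular, all iterates have finite energy, and no line search is required.

## 4. Global Convergence Rates

We now show that $G$ is a substantial fraction of the energy error

$$\Delta_\nu=\mathcal E(u^\nu)-\mathcal E(u).$$

The idea is to insert a small multiple of $u-u^\nu$ as a trial correction on every level. Its values do not lie in $Y$, and a direct estimate of the interpolation error would lose a constant factor on each level. We avoid this by representing each real number as the mean of a distribution on the dyadic points, chosen so that the square roots of the weights vary regularly.

Let $Z=\{0\}\cup\{\pm2^it\mid i\in\mathbb Z\}$, and put

$$\chi(r)=\sin\Big(\frac\pi2\log_2\frac r2\Big)\quad\text{for }2\le r\le8,\qquad \chi(r)=0\quad\text{otherwise}.$$

For $y\in Z\setminus\{0\}$, define

$$\beta_y(s)=\frac sy\,\chi\Big(\frac ys\Big)^2\quad(s\ne0),\qquad\beta_y(0)=0,$$

and let $\beta_0=1-\sum_{y\ne0}\beta_y$. For $s\ne0$, there is exactly one $y\in Z$ with $y/s\in[2,4)$. Among the nonzero points, only $y$ and $2y$ can carry weight, and $\chi(y/s)^2+\chi(2y/s)^2=1$. Consequently,

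$$\sum_{y\in Z}\beta_y(s)\,y=s,\qquad\sum_{y\ne0}\beta_y(s)\le\tfrac12\le\beta_0(s), \tag{4.1}$$

and $\beta_y(s)>0$ only if $y$ lies between $0$ and $8s$. Terms with weight zero are omitted from all sums below.

**Lemma 4.1.** *Let $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with $\psi(0)=0$. Let $\sigma>0$ and $\hat\psi(y)=\min_z\{\psi(z)+\sigma(z-y)^2\}$. Then*

$$\sum_{y\in Z}\beta_y(s)\hat\psi(y)\le\sum_{y\in Z}\beta_y(s')\psi(y)+175\,\sigma\,(s-s')^2\qquad\forall s,s'\in\mathbb R. \tag{4.2}$$

*Proof.* Write $\beta_y=\beta_y(s)$ and $\beta_y'=\beta_y(s')$. Let $Z_+$ and $Z_-$ consist of the points $y\ne0$ with $\beta_y'>\beta_y$ and $\beta_y'<\beta_y$, respectively. We estimate $\hat\psi(y)$ using the trial points

$$z_y=\frac{\beta_y'}{\beta_y}\,y\quad(y\in Z_-),\qquad z_0=\frac1{\beta_0}\sum_{y\in Z_+}(\beta_y'-\beta_y)\,y,\qquad z_y=y\quad\text{otherwise}.$$

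For $y\in Z_-$, the point $z_y$ is a convex combination of $0$ and $y$. By (4.1), $z_0$ is a convex combination of $0$ and the points of $Z_+$. Convexity and $\psi(0)=0$ therefore give $\sum_y\beta_y\psi(z_y)\le\sum_y\beta_y'\psi(y)$. It remains to show

$$\sum_y\beta_y(z_y-y)^2\le175\,(s-s')^2. \tag{4.3}$$

For $y\ne0$, put $\xi_y(s)=|y|\beta_y(s)^{1/2}$ and $\delta_y=|\xi_y(s)-\xi_y(s')|$. Then

$$|y|\,|\beta_y-\beta_y'|\le2\delta_y\max\{\beta_y,\beta_y'\}^{1/2}.$$

For $y\in Z_-$, this implies $\beta_y(z_y-y)^2\le4\delta_y^2$. The Cauchy–Schwarz inequality and (4.1) give

$$\beta_0z_0^2\le\frac4{\beta_0}\Big(\sum_{y\in Z_+}\beta_y'\Big)\sum_{y\in Z_+}\delta_y^2\le4\sum_{y\in Z_+}\delta_y^2 .$$

Thus the left-hand side of (4.3) is at most $4\sum_{y\neq0}\delta_y^2$.

The curve $s\mapsto(\xi_y(s))_{y\neq0}\in\ell^2$ is continuous, also at $s=0$, because $\sum_y\xi_y(s)^2\le8s^2$. Away from zero it is piecewise smooth. For $r=y/s\in(2,8)$, we have $\xi_y(s)=\sqrt{sy}\,\chi(r)$, and hence

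$$\xi_y'(s)^2=r\Big(\frac12\sin\alpha-\frac\pi{2\ln2}\cos\alpha\Big)^2,\qquad\alpha=\frac\pi2\log_2\frac r2 .$$

The two angles that occur differ by $\pi/2$, so

$$\sum_y\xi_y'(s)^2\le8\Big(\frac14+\frac{\pi^2}{4(\ln2)^2}\Big)<43.1 .$$

It follows that $\sum_y\delta_y^2\le43.1\,(s-s')^2$, which proves (4.3). □

Both sides of (4.2) use the same family of weights. The estimate can therefore be repeated from level to level with only additive losses.

**Proposition 4.2.** *Assume that $\|u-u^\nu\|_\infty\le2^Lt$. Then*

$$\theta\Delta_\nu\le G+\tfrac13\sigma_Jt^2m,\qquad\theta=\frac1{3080\,K(J+1)} . \tag{4.4}$$

*Proof.* Let $e=u-u^\nu$ and $w=\theta e$. We introduce

$$T_k(p)=\sum_{y\in Z}\beta_y(w(p))\,\psi_k(p,y),\qquad W_k=(T_k,\mathbf 1)_0 .$$

Since $8\theta\le1$, every $y$ with $\beta_y(w(p))>0$ lies between $0$ and $e(p)$. In particular, $|y|\le2^Lt$ and all $T_k(p)$ are finite. Convexity and (4.1) give $T_J(p)\le\theta\,\psi_J(p,e(p))$. By (3.2),

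$$W_J\le\theta\,\Psi(e)=-\theta\Delta_\nu-\tfrac\theta2\|e\|^2 . \tag{4.5}$$

For $k=0,\dots,J$, put $D_k(p)=T_k(p)-\hat\psi_k(p,0)$, so that $(D_k,\mathbf 1)_0=W_k+G_k$. Lemma 4.1, applied to $\psi_k(p',\cdot)$, states that

$$\sum_y\beta_y(s)\big(\hat\psi_k(p',y)-\hat\psi_k(p',0)\big)\le D_k(p')+175\,\sigma_k\,(s-w(p'))^2 \tag{4.6}$$

for all $s\in\mathbb R$ and $p'\in\mathcal N$. The case $s=0$ reads

$$0\le D_k(p')+175\,\sigma_k\,w(p')^2 . \tag{4.7}$$

Now let $1\le k\le J$. The function $\hat\psi_k(p',y)-\sigma_ky^2$ is concave in $y$, being an infimum of affine functions. On $[-t,0]$ and on $[0,t]$, the linear interpolant of $\hat\psi_k(p',\cdot)$ therefore exceeds $\hat\psi_k(p',\cdot)$ by at most $\sigma_kt^2/4$. Every $y\in Z$ with $|y|\le2^Lt$ either belongs to $Y$ or satisfies $|y|<t$. For all these $y$, we obtain from (3.4) and (2.3)

$$\psi_{k-1}(\cdot,y)\le R_{k-1}\big(\hat\psi_k(\cdot,y)-\hat\psi_k(\cdot,0)\big)+\tfrac14\sigma_kt^2 . \tag{4.8}$$

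The numbers $c(p,p')=h_pR_{k-1}(p,p')$ are symmetric and nonnegative. By (2.3), $c_0(p')=h_{p'}-\sum_pc(p,p')$ is nonnegative as well. Combining (4.8) with (4.6) for $s=w(p)$, we find

$$W_{k-1}\le\sum_{p,p'}c(p,p')\Big(D_k(p')+175\,\sigma_k(w(p)-w(p'))^2\Big)+\tfrac14\sigma_kt^2m .$$

We add the inequalities (4.7), multiplied by $c_0(p')$, and use the identity

$$(w-R_{k-1}w,w)_0=\tfrac12\sum_{p,p'}c(p,p')(w(p)-w(p'))^2+\sum_{p'}c_0(p')w(p')^2 .$$

Together with (2.4) and $\sigma_k=4\sigma_{k-1}$, this leads to

$$\begin{aligned}
W_{k-1}&\le W_k+G_k+350\,\sigma_k(w-R_{k-1}w,w)_0+\tfrac14\sigma_kt^2m\\
&\le W_k+G_k+1540\,b(w,w)+\tfrac14\sigma_kt^2m .
\end{aligned} \tag{4.9}$$

On the lowest level, (4.7) and $\sigma_0=\lambda$ give $0\le W_0+G_0+175\,b(w,w)$. Adding (4.9) for $k=1,\dots,J$, we arrive at

$$0\le W_J+G+1540\,(J+1)\,b(w,w)+\tfrac13\sigma_Jt^2m .$$

By (2.2) and the choice of $\theta$, the third term is at most $\frac\theta2\|e\|^2$. Inserting (4.5) completes the proof. □

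It remains to select the samples. The number $G_J$ does not depend on $Y$ and can be computed first. We choose

$$t=\Big(\frac{G_J}{\sigma_Jm}\Big)^{1/2},\qquad L=2J+1+\lceil\log_4N\rceil, \tag{4.10}$$

and stop the iteration if $G_J=0$. The following theorem is the main result of the paper.

**Theorem 4.3.** *Let (2.2) hold with a Dirichlet form $b(\cdot,\cdot)$, and let the $R_k$ be admissible. Let the $\Phi_p$ be arbitrary convex, proper, lower semicontinuous functions on $\mathbb R$, and let $\mathcal E(u^0)<\infty$. Then the iteration (3.3)–(3.6) with the samples (4.10) stops only at the solution $u$, and every step satisfies*

$$\mathcal E(u^{\nu+1})-\mathcal E(u)\le\Big(1-\frac1{4200\,K(J+1)}\Big)\big(\mathcal E(u^\nu)-\mathcal E(u)\big). \tag{4.11}$$

*For $0<\varepsilon\le\frac12$, the accuracy $\frac12\|u-u^\nu\|^2\le\Delta_\nu\le\varepsilon\Delta_0$ is reached with at most*

$$C\,K\,\log^2\!\kappa\;\log(\kappa N)\,\log(1/\varepsilon) \tag{4.12}$$

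*applications of the $J=\lceil\log_4\kappa\rceil$ operators $R_k$, where $C$ is an absolute constant.*

*Proof.* Let $e=u-u^\nu$. Optimality of $u$ implies $\Delta_\nu\ge\frac12\|e\|^2$, so (3.2) gives $\Psi(e)\le-\|e\|^2\le-\lambda\|e\|_0^2$. We insert $z=se(p)$, with $s=\lambda/(2\sigma_J)\le1$, in (3.3) for $k=J$ and $y=0$. This yields

$$-G_J\le s\Psi(e)+\sigma_Js^2\|e\|_0^2\le-\frac{\lambda^2}{4\sigma_J}\|e\|_0^2 .$$

Hence $G_J=0$ implies $u^\nu=u$. If $G_J>0$, then

$$\|e\|_\infty^2\le\frac Nm\|e\|_0^2\le4N\Big(\frac{\sigma_J}\lambda\Big)^2t^2\le(2^Lt)^2 .$$

Proposition 4.2 applies and gives $\theta\Delta_\nu\le G+\frac13G_J\le\frac43G$. Now (4.11) follows from Proposition 3.1. The count (4.12) follows from (4.11) and (3.7). □

The estimate (4.11) remains valid if each cycle is followed by any step that does not increase the energy. The smoothers and coarse grid corrections of [9] are such steps. Alternating them with the present cycle gives a method with the global rate (4.11).

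## 5. Finite Element Problems

We return to the setting of the introduction. Assume that the $\mathcal T_j$, $j\ge1$, are shape regular and quasi-uniform, and that $a(\cdot,\cdot)$ is symmetric, continuous and elliptic on $H_0^1(\Omega)$. Its stiffness matrix need not be an M-matrix. We define $A$ by $(Av,w)_0=a(v,w)$ and use the Dirichlet form

$$b(v,v)=c_b\,2^{-j(d-2)}\sum_{\{p,p'\}}\big(v(p)-v(p')\big)^2 . \tag{5.1}$$

The sum runs over all edges of $\mathcal T_j$, with $v=0$ at boundary nodes.

**Corollary 5.1.** *Under these assumptions, $c_b$, $\lambda$ and $\Lambda$ can be chosen so that the iteration of Theorem 4.3 uses $j+\mathcal O(1)$ shifts and $\mathcal O(j^2)$ shifted solves per cycle, and satisfies*

$$\Delta_{\nu+1}\le(1-c/j)\,\Delta_\nu\qquad\forall\nu\ge0 \tag{5.2}$$

*for every $u^0$ of finite energy. In particular, (1.4) holds. The constants depend only on $d$, $\Omega$, the regularity of the meshes, and the continuity and ellipticity constants of $a(\cdot,\cdot)$.*

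*Assume in addition that self-adjoint preconditioners $C_k$ are given, with the spectrum of $C_k(A+\sigma_k)$ in $[c_1,1]$ for a fixed $c_1>0$. Then the shifted solves can be replaced by a total of $\mathcal O(j^4\log(1/\varepsilon))$ applications of the $C_k$, each accompanied by $\mathcal O(n)$ operations.*

*Proof.* On each simplex, $\int|\nabla v|^2\,dx$ is equivalent to $2^{-j(d-2)}$ times the sum of the squared differences of $v$ along its edges. Each edge belongs to a bounded number of simplices. Hence $a\le b\le Ka$ holds with $c_b$ and $K$ independent of $j$.

The norm $\|\cdot\|_0$ is equivalent to the $L^2$-norm on $\mathcal S$. By the Friedrichs and inverse inequalities, we can take $\lambda$ of order one and $\Lambda$ of order $4^j$. Moreover, $N=\mathcal O(2^{jd})$. Thus $J=j+\mathcal O(1)$ and $L=\mathcal O(j)$, and Theorem 4.3 gives the first part.

For the second part, note that $A+\sigma_k\le B+\sigma_k\le K(A+\sigma_k)$. So Proposition 2.1 applies to $C_k/K$ with $K_0=K/c_1$, and each $R_k$ takes $\mathcal O(j)$ Richardson steps. □

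The preconditioners are needed only for linear problems with a constant reaction coefficient. Robust multigrid for such problems is classical, see e.g. [12]. On a box with a uniform mesh, one may instead take for $b(\cdot,\cdot)$ a multiple of the finite difference Laplacian and use fast sine transforms. Arbitrary sets of Dirichlet nodes inside the box are included, since $\Phi_p$ may be the indicator function of $\{0\}$.

If $a(\cdot,\cdot)$ is itself a Dirichlet form, we take $b=a$ and $K=1$. Then mesh grading, anisotropy and jumps of the coefficients enter (4.12) only through $\log\kappa$ and $\log N$.

## 6. Mesh-Independent Bounds

For a prescribed accuracy, very large shifts are not needed. We make this precise under the following assumptions:

$$a(\cdot,\cdot)\text{ is a Dirichlet form},\qquad \Phi_p=\Phi\quad\forall p\in\mathcal N,\qquad \Phi(0)=\min\Phi . \tag{6.1}$$

If $\partial\Phi(0)\ne\emptyset$, as for the nonlinearities in [9], the last condition is achieved by moving a linear term into $\ell$. Write $\ell(v)=(f,v)_0$, and let positive numbers $\lambda$, $F$, $U$ be known with

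$$a(v,v)\ge\lambda\|v\|_0^2\quad\forall v\in\mathcal S,\qquad\|f\|_0\le F,\qquad\big\|A^{-1}|f|\big\|_\infty\le U. \tag{6.2}$$

These bounds concern only the linear problem. Note that $m\le|\Omega|$ in the finite element case.

**Theorem 6.1.** *Assume (6.1) and (6.2), and let $Q=2+\lambda U\sqrt m/F$. For $0<\varepsilon\le\frac12$, one can compute $\tilde u\in\mathcal S$ with*

$$\|u-\tilde u\|\le4\,\varepsilon\,F/\sqrt\lambda \tag{6.3}$$

*by nodal operations and at most $C\log^3(1/\varepsilon)\log(Q/\varepsilon)$ exact solves of problems (1.3). The constant $C$ is absolute, and the shifts depend only on $\lambda$ and $\varepsilon$.*

*Proof.* We begin with two a priori estimates. The function $\eta=f-Au$ satisfies $\eta(p)\in\partial\Phi(u(p))$. Since $\partial\Phi$ is monotone and $0\in\partial\Phi(0)$, every term in the representation (2.1) of $a(u,\eta)$ is nonnegative. Hence $(Au,f-Au)_0\ge0$. The sign pattern of $A$ and $\eta(p)u(p)\ge0$ also give $A|u|\le|f|$ at each node. As $A^{-1}$ has nonnegative entries, we conclude

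$$\|Au\|_0\le F,\qquad\|u\|_\infty\le U. \tag{6.4}$$

Let $\Lambda=\lambda/\varepsilon^2$ and $\delta=F^2/\Lambda$. We introduce

$$R=\Lambda(A+\Lambda)^{-1},\qquad A_\varepsilon=AR=\Lambda(I-R).$$

The operator $R$ has nonnegative entries and $R\mathbf 1\le\mathbf 1$. Thus $(A_\varepsilon\cdot,\cdot)_0$ is a Dirichlet form. The spectrum of $A_\varepsilon$ lies in $[\lambda/2,\Lambda]$. An application of $A_\varepsilon$ takes one solve of (1.3), and so does an application of

$$(A_\varepsilon+\sigma)^{-1}=\frac1{\sigma+\Lambda}\Big(I+(\Lambda-\sigma')(A+\sigma')^{-1}\Big),\qquad\sigma'=\frac{\sigma\Lambda}{\sigma+\Lambda}.$$

Let $\mathcal E_\varepsilon$ be the energy (1.2) with $A$ replaced by $A_\varepsilon$ and with $\Phi$ set to $+\infty$ outside $[-U,U]$. For this energy, (2.2) holds with $K=1$ and the bounds $\lambda/2$ and $\Lambda$. In particular, $J=\mathcal O(\log(1/\varepsilon))$.

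We apply the cycle of Section 3 to $\mathcal E_\varepsilon$, starting from zero. With $\theta$ from (4.4), we fix

$$t=\Big(\frac{\theta\delta}{2\Lambda m}\Big)^{1/2}$$

and take the smallest $L\ge0$ with $2^Lt\ge2U$. Then $L=\mathcal O(\log(Q/\varepsilon))$. The iterates and the minimizer of $\mathcal E_\varepsilon$ take values in $[-U,U]$, so Proposition 4.2 applies in every step. Together with Proposition 3.1 and $\sigma_J<4\Lambda$, it shows that the energy errors for $\mathcal E_\varepsilon$ satisfy

$$\Delta_{\nu+1}\le(1-\theta)\Delta_\nu+\theta\delta .$$

Moreover, $\Delta_0\le\max_v\{(f,v)_0-\frac\lambda4\|v\|_0^2\}\le\delta/\varepsilon^2$. After $\lceil2\theta^{-1}\ln(1/\varepsilon)\rceil$ cycles we therefore have an iterate $w$ with energy error at most $2\delta$. We set $\tilde u=Rw$. By (3.7), the number of solves is as asserted.

To prove (6.3), let $X^2=(A_\varepsilon(w-u),w-u)_0$ with $X\ge0$. Using $\eta(p)\in\partial\Phi(u(p))$, the identity $A-A_\varepsilon=\Lambda^{-1}A_\varepsilon A$, and (6.4), we get

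$$2\delta\ge\mathcal E_\varepsilon(w)-\mathcal E_\varepsilon(u)\ge\tfrac12X^2-\Lambda^{-1}(A_\varepsilon Au,w-u)_0\ge\tfrac12X^2-\sqrt\delta\,X .$$

Hence $X\le(1+\sqrt5)\sqrt\delta$. Finally, $u-Ru=\Lambda^{-1}RAu$, and $AR^2$ is bounded above both by $A_\varepsilon$ and by $\Lambda/4$. It follows that

$$\|\tilde u-u\|\le\|R(w-u)\|+\Lambda^{-1}\|RAu\|\le X+\tfrac12\sqrt\delta\le4\sqrt\delta .$$

This is (6.3). □

Two restrictions are used essentially in our proofs. The form $a(\cdot,\cdot)$ is symmetric, and each $\Phi_p$ depends on one scalar unknown, which is why logarithmically many samples suffice. We do not know whether fixed linear solvers give comparable bounds for strongly nonsymmetric operators or for general convex functions of several unknowns per node. We also do not claim that the powers of the logarithms in (4.12) are optimal.
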